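# Can a Private Learner Ignore the Marginal Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the marginal distribution comes from a known family $\mathscr P$, a class $H$ can be PAC-learnable even though no algorithm can estimate the marginal on the events $H\Delta H$. We ask whether this remains possible for a learner that may not memorize its examples, in the sense of differential privacy. For families closed under mixtures, it does not.

1. Every private learner for a convex family, proper or improper, yields a density estimator. Neither privacy nor convexity can be dropped.
2. A private learner on $n$ samples gives an estimator whose sample complexity is a tower of exponentials of height $O(n)$. Height $\tilde\Omega(n)$ is necessary.
3. The estimator cannot in general be made private, in contrast to the distribution-free setting.

## 1 Introduction

In distribution-free PAC learning, a class $H$ is learnable exactly when the marginal can be estimated on all events in $H\Delta H$, the symmetric differences of pairs of hypotheses. Hopkins, Kane, Lovett and Mahajan [HKLM25] studied this form of the Fundamental Theorem in the *distribution-family model*, where the marginal comes from a known family $\mathscr P$. They showed that the equivalence breaks: there is a learnable class for which even a relaxed task, *intermediate density estimation*, is impossible. They also asked for natural assumptions that make density estimation necessary again.

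Their example works because the targets are nearly constant under each marginal, so the learner has only one bit to find. Once two marginals are mixed, the learner must instead tell two populations apart. It is therefore tempting to assume that $\mathscr P$ is *convex*, meaning closed under finite mixtures. But a learner may be able to separate two populations without estimating either, by building its hypothesis directly from a few stored examples. This leads to our question:

> *Can a learner avoid both estimating the marginal and memorizing its sample?*

We formalize the absence of memorization by approximate differential privacy. For convex families the answer is no.

**Theorem 1 (Private Learners Learn the Marginal; informal Theorem 9).** *If $\mathscr P$ is convex and $(\mathscr P,X,H)$ is privately PAC-learnable, then it has a density estimator.*

The learner may be improper, and no dimension of $H$ or $\mathscr P$ is assumed finite. By [HKLM25], the class then also has a uniform estimator and a proper (non-private) learner. Both hypotheses of the theorem are needed.

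**Proposition 2 (Neither Assumption Suffices; informal Theorem 11).** *Some properly learnable class over a convex family has no intermediate density estimator. The same is true of some privately learnable class over a non-convex family.*

In the distribution-free setting, density estimation to constant accuracy costs at most a constant factor more than learning. We show that this persists over convex families for *pure* private learners. Under approximate privacy, our proof uses Ramsey's theorem and loses a tower of exponentials. This loss turns out to be inherent.

**Theorem 3 (The Overhead Is a Tower; informal Theorems 9 and 10).** *At constant accuracy, the worst-case sample complexity of density estimation, over convex classes privately learnable from $n$ samples, is a tower of height $\tilde\Theta(n)$.*

The lower bound applies to estimators with no privacy constraint. One may further ask whether the estimator can be made private. It can in the distribution-free setting [BLM20a, GGKM21], but not over general convex families. This places private learning as follows.

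**Theorem 4 (The Private Sandwich Theorem).** *For convex families of uniformly bounded metric entropy,*
$$\text{Private Density Estimation}\implies\textbf{Private PAC Learning}\implies\text{Density Estimation}\implies\text{PAC Learning},$$
*and none of these implications reverses.*

It remains open to characterize which convex classes with a density estimator are privately learnable, and to remove the polylogarithmic gap in the height of the tower.

## 2 Background and Related Work

### 2.1 PAC Learning and Density Estimation

The domain $X$ is countable throughout, to avoid questions of measurability. We identify classifiers with subsets of $X$, and give $\{0,1\}^X$ its product $\sigma$-algebra. Write
$$d_D(f,g)=D(f\Delta g),\qquad TV_{H\Delta H}(D,Q)=\sup_{g\in H\Delta H}|D(g)-Q(g)|.$$
For probability measures, $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$, with inverse $\log^*$. We write $\log$ for $\log_2$.

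**Definition 5 (PAC Learning).** A class $(\mathscr P,X,H)$ is *PAC-learnable* if for all $\varepsilon,\delta>0$ some algorithm on finitely many labeled samples has error at most $\varepsilon$ with probability at least $1-\delta$, for every marginal $D\in\mathscr P$ and target $h\in H$. An algorithm achieving this with $\delta=1/8$ is an *$\varepsilon$-learner*.

A class has *uniformly bounded metric entropy* (UBME) if, for each $\varepsilon$, the spaces $(H,d_D)$ for $D\in\mathscr P$ have $\varepsilon$-covers of uniformly bounded size. Every learnable class has UBME [BI91].

**Definition 6 (Density Estimation [HKLM25]).** An $(\varepsilon,\delta)$-*density estimator* (DE) receives unlabeled samples from any $D\in\mathscr P$. It outputs $Q\in\mathscr P$ with $TV_{H\Delta H}(D,Q)\le\varepsilon$, except with probability at most $\delta$.

An $(\varepsilon,\delta)$-*intermediate density estimator* (IDE) instead outputs a set $G\subseteq H$ and a function $\tilde d$ such that:

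1. with probability at least $1-\delta$, $|\tilde d-d_D|\le\varepsilon$ on all of $G\times G$;
2. each fixed $h\in H$ belongs to $G$ with probability at least $1-\delta$.

We write $n_{\rm DE}(\varepsilon,\delta)$ and $n_{\rm IDE}(\varepsilon,\delta)$ for the least sample sizes. A class *has* an estimator if the corresponding quantity is always finite. Every DE gives an IDE with $G=H$.

### 2.2 Differential Privacy

**Definition 7 (Privacy [DMNS06]).** An algorithm $A$ is $(\alpha,\beta)$-*private* if
$$\Pr[A(S)\in E]\le e^\alpha\Pr[A(S')\in E]+\beta$$
for every event $E$ and all inputs $S,S'$ differing in one example. A learning or estimation task is solvable *privately* if for all $\varepsilon,\delta$ there is $\beta(n)=n^{-\omega(1)}$ such that, for all large $n$, a $(1,\beta(n))$-private algorithm on $n$ samples solves it.

Our main theorem needs less than this. Let $n_{\rm priv}(\varepsilon)$ be the least $n$ for which there is a $(1,\frac1{100n})$-private $\varepsilon$-learner on $n$ samples. Define $n_{\rm pure}(\varepsilon)$ in the same way for $(1,0)$-privacy. Some bound on $\beta n$ is unavoidable, since running any learner on a random subsample of size $n_0$ is $(0,n_0/n)$-private.

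We use basic composition, post-processing, and the following results.

- **(F1) Exponential mechanism** [KLNRS11]. Let $F$ be a finite set of classifiers. A $(1,0)$-private algorithm on $O(\gamma^{-2}\log(|F|/\delta))$ labeled samples outputs, with probability at least $1-\delta$, a member of $F$ whose error is within $\gamma$ of the best in $F$.
- **(F2) Stable histogram** [BNS16]. There is a $(\frac12,\frac\beta2)$-private algorithm on lists, which may contain blanks, with the following guarantee. If the non-blank entries are all equal and number at least $C\log(2/\beta)$, it returns their value with probability at least $0.99$. Here $C$ is an absolute constant.
- **(F3) Interior point** [CLNSS23]. There is $s_0\le\log^*L\cdot\mathrm{polylog}(\log^*L/\beta)$ such that the following holds for $s\ge s_0$. A $(\frac12,\frac\beta2)$-private algorithm, given a multiset of $s$ integers from $\{0,\dots,L\}$, returns an integer between their minimum and maximum with probability at least $0.99$.
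- **(F4) Mean estimation** [KLSU19, Lemma 6.2; see also BKMS24, Proposition 3.4]. There is $c>0$ with the following property. Suppose a $(1,c/n)$-private algorithm on $n$ samples achieves $\mathbb E\|\hat p-p\|_2^2\le cd$ for every product distribution on $\{0,1\}^d$ with mean $p\in[\frac13,\frac23]^d$. Then $n\ge c\sqrt d$.
- **(F5) Ramsey's theorem** [ER52]. For $s>N\ge2$ there is $R\le\mathrm{tow}(N+\log^*s+O(1))$ such that every $N$-coloring of the $N$-subsets of an $R$-element set has a monochromatic subset of size $s$.

### 2.3 Further Related Work

**The distribution-family model.** Benedek and Itai [BI91] conjectured that UBME characterizes learnability, and Dudley, Kulkarni, Richardson and Zeitouni [DKRZ94] refuted this. Density estimation is sufficient under UBME but not necessary [HKLM25]. Our estimation lower bound follows the idea of the noisy cube in [HKLM25]: in high dimension, some coordinate is corrupted in every sample. Running a learner on all labelings of a sample, as we do below, is a device from [HKLM22].

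**Private learning and synthetic data.** Distribution-free private learnability is characterized by Littlestone dimension [ALMM19, BLM20b]. The closest result to Theorem 1 is due to Bousquet, Livni and Moran [BLM20a], who use a proper private learner as a discriminator against a sequence of candidate distributions. Together with the proper learners of [GGKM21], this equates private learning and private density estimation in the distribution-free setting. We borrow the generator–discriminator viewpoint. Their bound on the number of rounds comes from Littlestone dimension, however, and our question has content only when even the VC dimension is unbounded.

**Privacy under distributional constraints.** Blanchard, Shetty and Rakhlin [BSR26] characterize the families under which all VC classes are privately learnable with VC-dependent sample complexity. For VC classes density estimation is automatic, so their results and ours concern different regimes.

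**Techniques.** The interior point problem was introduced in [BNSV15], and our Ramsey argument is in the spirit of [ALMM19]. Lemma 16 is a soft covering argument [Wyn75], related to the connection between privacy and perfect generalization [BGH+23]. Proposition 8 rests on the probabilistic representations of [BNS13]. The code in Lemma 12 was suggested by Otto's groups without short coset cycles [Ott12], though we construct it directly. The learner in Proposition 13 uses random dimension reduction, as private large-margin learners do [NUZ20].

## 3 Results and Proof Overview

This section states the results formally and explains the main ideas. Sections 4–6 contain the complete proofs.

### 3.1 Private Learning vs. Density Estimation

Convexity turns a learner into a discriminator. Suppose $D,Q\in\mathscr P$ disagree on an event $h\Delta h'$. Learning $h$ and $h'$ under $(D+Q)/2$ produces a test $f$ on which $D$ and $Q$ still disagree. We say that $f$ *refutes* $Q$. It therefore suffices to find a candidate that the learner cannot refute.

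Under pure privacy, all output distributions of the learner are dominated by a multiple of one fixed measure. Fitting the data on almost all tests from that measure gives the following.

**Proposition 8.** *If $\mathscr P$ is convex, then*
$$n_{\rm DE}(\varepsilon,\delta)\le O\!\left(\frac{n_{\rm pure}(\varepsilon/16)+\log(1/\delta)}{\varepsilon^2}\right).$$

Under approximate privacy there need not be such a measure, and each new candidate may lead the learner to entirely new tests. Nevertheless, a bounded number of candidates is enough.

**Theorem 9.** *Let $\mathscr P$ be convex, let $\varepsilon,\delta\in(0,\frac12)$, and suppose $n=n_{\rm priv}(\varepsilon/16)$ is finite. Then*
$$n_{\rm DE}(\varepsilon,\delta)\le \mathrm{tow}(O(n))\cdot\frac{1}{\varepsilon^3}\log\frac1{\varepsilon\delta}.$$

The estimator builds candidates $Q_1,\dots,Q_m$ and outputs their average. It fits $Q_j$ to almost all tests that the learner produces from stored samples of $D$ and from the earlier candidates.

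For the analysis, fix a small set $J\subseteq[m]$. Run the learner on a mixture of $D$ and the candidates indexed by $J$, and let $\tau$ be the index of the last candidate that its test refutes. If these candidates all err in the same direction on one event, accuracy gives $\tau\ge\min J$. Privacy is then used twice.

1. A private learner behaves almost the same on fresh samples from $D$ as on a large stored pool. Later candidates were fitted to the tests from that pool, so usually $\tau\le\max J$.
2. Thus $\tau$ is an interior point of $J$, found by an algorithm that is insensitive to each element of $J$. Ramsey's theorem shows that this is impossible when $m$ is large.

### 3.2 The Tower Is Necessary

One construction gives both of the next results.

**Theorem 10.** *For every sufficiently large $t$ there is a class with $X$ finite and $\mathscr P$ convex such that*
$$n_{\rm IDE}(\tfrac14,\tfrac18)\ge\mathrm{tow}(t-2),$$
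*while $n_{\rm priv}(\gamma)\le\tilde O(t/\gamma^2)$ whenever $\mathrm{tow}(t-1)^{-1/3}\le\gamma<1$.*

**Theorem 11.** *There is a class $(\mathscr P_0,X,H)$ that is learnable with pure privacy and has no intermediate density estimator. Moreover, $(\mathrm{conv}\,\mathscr P_0,X,H)$ is properly PAC-learnable and has no intermediate density estimator.*

The marginals are erased codewords from the following code. A single erasure makes a codeword ambiguous. Yet the two symbols at which a pair of codewords first differ reveal their entire common prefix.

**Lemma 12.** *For every $L\ge1$ there are finite alphabets $\Sigma_1,\dots,\Sigma_L$ and a nonempty code $C_L\subseteq\Sigma_1\times\dots\times\Sigma_L$ such that:*

*(a) For each $\ell$ there is a fixed-point-free involution $\iota_\ell$ of $C_L$ that changes only coordinate $\ell$.*

*(b) If $\theta,\theta'\in C_L$ first differ at coordinate $\ell$, then $(\ell,\theta_\ell,\theta'_\ell)$ determines $\theta_{<\ell}$.*

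Let $L\ge32$ and $\rho=\rho_L=1/\log L$. Put $X_L=\prod_\ell(\Sigma_\ell\cup\{\star\})$. For $\theta\in C_L$, the distribution $D_\theta$ replaces each coordinate of $\theta$ by $\star$ independently with probability $\rho$. Let $\mathscr P_L$ be the convex hull of these distributions. For each prefix $u$ of a codeword, including the empty prefix, define
$$h_u(x)=\mathbf 1\big[x_\ell\in\{u_\ell,\star\}\text{ for all }\ell\le|u|\big].$$
Let $H_L$ consist of these functions and the zero function $\mathbf 0$. Then
$$D_\theta(h_u)=1\ \text{ if $\theta$ extends $u$},\qquad D_\theta(h_u)\le\rho\ \text{ otherwise}.\tag{1}$$

By (a), an estimator must see every coordinate, which takes about $\log L/\log\log L$ samples. By (b), a positive and a negative example together reveal a prefix of the target that separates them. A non-private learner outputs the longest prefix it sees. A private learner only needs to choose a suitable *length*, which is an interior point problem on $\{0,\dots,L\}$.

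### 3.3 Private Learning vs. Private Density Estimation

The estimator of Theorem 9 uses its samples directly and is not private. In general this cannot be repaired.

**Proposition 13.** *There is a class with $\mathscr P$ convex that is learnable with pure privacy but has no private density estimator.*

The hypotheses compare a Hamming distance with a uniformly random threshold. A few random coordinates approximate any one such hypothesis, so private learning is easy. Estimating all of their probabilities amounts to high-dimensional mean estimation, which is hard under privacy.

## 4 Detailed Proofs of Section 3.1

Fix a convex family $\mathscr P$, the unknown marginal $D\in\mathscr P$, and an $(\varepsilon/16)$-learner $A$ on $n$ samples. Put $N=2n$.

For $T\in X^N$ and $\sigma\in\{0,1\}^N$, label $T$ by $\sigma$ and run $A$ independently on its two halves. Let $B_\sigma(T)$ be the law of the symmetric difference of the two outputs, and put $\bar B(T)=2^{-N}\sum_\sigma B_\sigma(T)$. The set of tests refuting a distribution $Q$ is
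$$F(Q)=\{f:\ |D(f)-Q(f)|>\varepsilon/4\}.$$

**Lemma 14 (Learners Discriminate).** *Let $Q\in\mathscr P$ satisfy $TV_{H\Delta H}(D,Q)>\varepsilon/2$, and put $P=(D+Q)/2$. Then*
$$\mathbb E_{T\sim P^N}\Big[\max_\sigma B_\sigma(T)(F(Q))\Big]\ge\frac34.$$

*Proof.* Choose $g=h\Delta h'$ with $|D(g)-Q(g)|>\varepsilon/2$. Label the first half of $T$ by $h$ and the second half by $h'$. Since $P\in\mathscr P$, the resulting test $f$ has $d_P(f,g)\le\varepsilon/8$ with probability at least $3/4$. In that case $d_D(f,g)+d_Q(f,g)\le\varepsilon/4$, so $f\in F(Q)$. ∎

**Lemma 15 (Fitting).** *Let $\mu$ be a known probability measure on tests, and let $\eta,\delta'\in(0,1)$. From $\lceil32\varepsilon^{-2}\ln\frac2{\eta\delta'}\rceil$ fresh samples of $D$ one can choose $Q\in\mathscr P$ such that $\mu(F(Q))\le2\eta$ with probability at least $1-\delta'$.*

*Proof.* Let $V$ be the empirical distribution, and put $\mathrm{Bad}(Q)=\{f:|Q(f)-V(f)|>\varepsilon/8\}$. Choose any $Q\in\mathscr P$ with $\mu(\mathrm{Bad}(Q))\le\eta$, or an arbitrary member of $\mathscr P$ if there is none.

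By Hoeffding's inequality, each fixed $f$ lies in $\mathrm{Bad}(D)$ with probability at most $\eta\delta'$. By Markov's inequality, $\mu(\mathrm{Bad}(D))\le\eta$ with probability at least $1-\delta'$. In that case a suitable $Q$ exists, and $F(Q)\subseteq\mathrm{Bad}(D)\cup\mathrm{Bad}(Q)$. ∎

*Proof of Proposition 8.* Let $A$ be $(1,0)$-private, and put $\mu=B_{\sigma_0}(T_0)$ for any fixed $(T_0,\sigma_0)$. Changing the examples one at a time gives $B_\sigma(T)\le e^N\mu$ for all $T,\sigma$.

Apply Lemma 15 with $\eta=e^{-N}/4$ and $\delta'=\delta$. When it succeeds, $B_\sigma(T)(F(Q))\le1/2$ for all $T,\sigma$. Lemma 14 then forces $TV_{H\Delta H}(D,Q)\le\varepsilon/2$. ∎

For the rest of this section, $A$ is $(1,\beta)$-private with $\beta=\frac1{100n}=\frac1{50N}$. If $T$ and $T'$ differ in at most $z$ positions, iterating the definition of privacy gives
$$B_\sigma(T)(E)\le e^zB_\sigma(T')(E)+\beta\,\frac{e^z-1}{e-1}.\tag{2}$$
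Fix a point $x_0\in X$.

### 4.1 Replacing Fresh Samples by a Pool

The next lemma lets the labels depend arbitrarily on the whole input. This matters because the event on which our final estimate errs is not known in advance.

**Lemma 16 (Replacement).** *Fix a distribution $Q$ and a function $\sigma:X^N\to\{0,1\}^N$, and put $\Phi(T)=B_{\sigma(T)}(T)$. Let $\hat D_1,\dots,\hat D_N$ be the empirical distributions of independent pools, each consisting of $k\ge(13Ne2^N)^2$ samples from $D$. Put $P=(D+Q)/2$, $\hat P_i=(\hat D_i+Q)/2$, and*
$$\nu=\mathbb E_{T\sim P^N}\Phi(T),\qquad\hat\nu=\mathbb E_{T\sim\hat P_1\times\dots\times\hat P_N}\Phi(T).$$
*Then $\Pr[\|\nu-\hat\nu\|>1/8]\le e^{-k/(128N)}$.*

*Proof.* Let $\nu^{(i)}$ be the output law when the first $i$ inputs come from $\hat P_1,\dots,\hat P_i$ and the others come from $P$. Thus $\nu^{(0)}=\nu$ and $\nu^{(N)}=\hat\nu$.

Fix $i$ and condition on the first $i-1$ pools. Let $T^x$ be a random input distributed as for $\nu^{(i)}$, but with coordinate $i$ set to $x$. Put $\kappa_x=\mathbb E\,\Phi(T^x)$. If the $i$th pool is $x_1,\dots,x_k$, then
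$$\nu^{(i)}-\nu^{(i-1)}=\frac12\Big(\frac1k\sum_{b=1}^k\kappa_{x_b}-\mathbb E_{x\sim D}\,\kappa_x\Big).$$

The measure $\lambda=e\sum_{\sigma'\in\{0,1\}^N}\mathbb E\,B_{\sigma'}(T^{x_0})$ has total mass $e2^N$. By (2), $\kappa_x(E)\le\lambda(E)+\beta$ for all $x$ and $E$. The Jordan decomposition of $\kappa_x-\lambda$ therefore gives
$$\kappa_x=p_x\lambda+r_x,$$
where $0\le p_x\le1$ is a density and $r_x=(\kappa_x-\lambda)^+$ has mass at most $\beta$.

For each test $f$, the variance bound for $[0,1]$-valued variables gives
$$\mathbb E\Big|\frac1k\sum_bp_{x_b}(f)-\mathbb E_{x\sim D}\,p_x(f)\Big|\le\frac1{2\sqrt k}.$$
Integrate against $\lambda$ and add the two remainder terms. Since $\|\cdot\|$ is half the $L_1$ distance, we obtain
$$\mathbb E\|\nu^{(i)}-\nu^{(i-1)}\|\le\frac{e2^N}{4\sqrt k}+\beta.$$
Summing over $i$ yields $\mathbb E\|\nu-\hat\nu\|\le\frac1{52}+\frac1{50}<\frac1{16}$.

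Changing one of the $Nk$ pool points changes $\|\nu-\hat\nu\|$ by at most $1/k$. By McDiarmid's inequality, this distance exceeds its mean by $1/16$ with probability at most $e^{-k/(128N)}$. ∎

### 4.2 The Estimator

Put $K=\lfloor4N(2e)^N\rfloor+1$, and let $R$ be given by (F5) with $s=N-2+2K$. Then $R\le\mathrm{tow}(O(n))$. Set
$$m=\Big\lceil\frac{2R}\varepsilon\Big\rceil,\qquad\eta=\frac1{16m(4mN)^N},\qquad k=\Big\lceil(13Ne2^N)^2+128N\ln\frac{2m^N}\delta\Big\rceil.$$
In round $j=1,\dots,m$, the estimator does the following.

1. Draw $N$ fresh pools of size $k$, with empirical distributions $\hat D_{j,1},\dots,\hat D_{j,N}$.
2. Let $U_j$ be the uniform mixture of $Q_1,\dots,Q_{j-1}$ and all $\hat D_{j',i}$ with $j'\le j$. Put $\mu_j=\mathbb E_{T\sim U_j^N}\bar B(T)$.
3. Choose $Q_j\in\mathscr P$ by Lemma 15, applied to $\mu_j$ and $\eta$ with $\delta'=\delta/(2m)$.

It outputs $\bar Q=\frac1m\sum_jQ_j\in\mathscr P$. The number of samples is
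$$m\Big(Nk+O\big(\varepsilon^{-2}\log\tfrac m{\eta\delta}\big)\Big)\le\mathrm{tow}(O(n))\cdot\varepsilon^{-3}\log\tfrac1{\varepsilon\delta}.$$

The following objects are used only in the analysis. For an $N$-subset $J\subseteq[m]$, put
$$Q_J=\frac1N\sum_{j\in J}Q_j,\qquad P_J=\frac{D+Q_J}2.$$
Let $\sigma_J(T)$ be the lexicographically first maximizer of $B_\sigma(T)(F(Q_J))$, and define
$$\nu_J=\mathbb E_{T\sim P_J^N}B_{\sigma_J(T)}(T).$$
Finally, let $\tau(f)$ be the largest $j\in[m]$ with $f\in F(Q_j)$, or $0$ if there is none.

**Lemma 17 (Later Candidates Survive).** *With probability at least $1-\delta$, every $N$-subset $J\subseteq[m]$ satisfies*
$$\nu_J(\tau>\max J)\le\tfrac14.\tag{3}$$

*Proof.* The claim is trivial if $\max J=m$. Otherwise, condition on the first $\max J$ rounds, which determine $Q_J$ and $\sigma_J$. Apply Lemma 16 to the pools of round $\max J+1$, and call the resulting measure $\hat\nu_J$. By Lemmas 15 and 16 and a union bound, with probability at least $1-\delta$ we have
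$$\|\nu_J-\hat\nu_J\|\le\tfrac18\ \text{ for all such }J,\qquad\mu_j(F(Q_j))\le2\eta\ \text{ for all }j.$$

Assume these bounds, and let $j>\max J$. The mixture $U_j$ has at most $2mN$ components. Each input distribution used to define $\hat\nu_J$ is a mixture of these components, so it is pointwise at most $2mN\cdot U_j$. Also $B_\sigma(T)\le2^N\bar B(T)$ for every $\sigma$. Hence $\hat\nu_J\le(4mN)^N\mu_j$, and
$$\hat\nu_J(F(Q_j))\le(4mN)^N\cdot2\eta=\frac1{8m}.$$

Summing over $j>\max J$ gives $\hat\nu_J(\tau>\max J)\le1/8$. The bound on $\|\nu_J-\hat\nu_J\|$ holds for all events at once, including those that depend on later rounds. This proves (3). ∎

### 4.3 The Ramsey Argument

**Lemma 18.** *If (3) holds for every $J$, then $TV_{H\Delta H}(D,\bar Q)\le\varepsilon$.*

*Proof.* Suppose not. Choose $g\in H\Delta H$ and a sign $\xi\in\{\pm1\}$ with $\xi(D(g)-\bar Q(g))>\varepsilon$, and put
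$$I=\{j:\ \xi(D(g)-Q_j(g))>\varepsilon/2\}.$$
Averaging gives $\varepsilon<|I|/m+\varepsilon/2$, so $|I|\ge R$.

Let $J=\{j_1<\dots<j_N\}\subseteq I$. Then $TV_{H\Delta H}(D,Q_J)>\varepsilon/2$, so $\nu_J(F(Q_J))\ge3/4$ by Lemma 14. A test refuting $Q_J$ refutes some $Q_j$ with $j\in J$, and therefore has $\tau\ge j_1$. Together with (3), this gives $\nu_J(j_1\le\tau\le j_N)\ge1/2$. We can thus color $J$ by an index $c\in[N-1]$ satisfying
$$\nu_J(j_c\le\tau\le j_{c+1})\ge\frac1{2N}.\tag{4}$$

By (F5), $I$ has a subset of size $N-2+2K$ whose $N$-subsets all have the same color $c$. Let $J^\circ$ consist of its first $c-1$ and its last $N-c-1$ elements. Write the other elements as $a_1<b_1<\dots<a_K<b_K$, and put
$$J_t=J^\circ\cup\{a_t,b_t\},\qquad E_t=\{f:\ a_t\le\tau(f)\le b_t\}.$$
The events $E_1,\dots,E_K$ are disjoint, and $\nu_{J_t}(E_t)\ge\frac1{2N}$ by (4).

We now compare all the measures $\nu_{J_t}$ with a single probability measure. There is a distribution $P^\circ$, not depending on $t$, such that
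$$P_{J_t}=\Big(1-\frac1N\Big)P^\circ+\frac1N\cdot\frac{Q_{a_t}+Q_{b_t}}2.$$
Sample $T\sim P_{J_t}^N$ from this decomposition. Let $Z$ count the positions drawn from the second component, and obtain $T^\circ$ by setting those positions to $x_0$. The law of $T^\circ$ does not depend on $t$, so neither does $\nu^\circ=\mathbb E\,\bar B(T^\circ)$.

Since $Z\sim\mathrm{Bin}(N,1/N)$, we have $\mathbb E\,e^Z\le e^{e-1}<5.6$. Apply (2) to $T$ and $T^\circ$ with the labeling $\sigma_{J_t}(T)$, use $B_\sigma\le2^N\bar B$, and take expectations:
$$\frac1{2N}\le\nu_{J_t}(E_t)\le(2e)^N\nu^\circ(E_t)+3\beta.$$
As $3\beta<\frac1{4N}$, each of the $K$ disjoint events has $\nu^\circ(E_t)\ge\frac1{4N(2e)^N}>\frac1K$. This is impossible. ∎

Lemmas 17 and 18, with the sample count in Section 4.2, prove Theorem 9.

## 5 Detailed Proofs of Section 3.2

### 5.1 The Code and the Estimation Lower Bound

*Proof of Lemma 12.* For $L=1$, take $\{0,1\}$. Given a code $C$ with coordinates $1,\dots,L$, we prepend a coordinate $0$. The new codewords are indexed by pairs $(a,\theta)\in\mathbb F_2^C\times C$. The symbol at coordinate $0$ is $a$, and the symbol at coordinate $\ell\ge1$ is
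$$\big(\theta_\ell,\ a|_{\{\psi\in C:\ \psi_\ell\ne\theta_\ell\}}\big).$$
Distinct pairs give distinct words.

For (a), the map $(a,\theta)\mapsto(a,\iota_\ell\theta)$ changes exactly coordinate $\ell\ge1$. For coordinate $0$, flip the entry of $a$ indexed by $\theta$. Every later symbol omits this entry, so no other coordinate changes. All these maps are fixed-point-free involutions.

Property (b) is trivial at coordinate $0$. Two words that first differ at $\ell\ge1$ have the form $(a,\theta)$ and $(a,\theta')$, where $\theta$ and $\theta'$ first differ at $\ell$. Their symbols at $\ell$ reveal $\theta_\ell$ and $\theta'_\ell$, and hence $\theta_{<\ell}$ by induction. They also reveal $a$ on
$$\{\psi:\psi_\ell\ne\theta_\ell\}\cup\{\psi:\psi_\ell\ne\theta'_\ell\}=C.$$
Together, $a$ and $\theta_{<\ell}$ determine all earlier symbols. ∎

**Lemma 19.** *Every $(\frac14,\frac18)$-IDE for $(\{D_\theta\}_{\theta\in C_L},X_L,H_L)$ uses more than $\log L/\log\log L$ samples.*

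*Proof.* Suppose it uses $t\le\log L/\log\log L$ samples, so that $L\rho^t\ge1$. Draw $\theta$ uniformly from $C_L$, and draw $T\sim D_\theta^t$. If some coordinate is erased in every sample, let $\ell$ be the first such coordinate and put $\theta'=\iota_\ell\theta$. Otherwise put $\theta'=\theta$. The second case has probability $(1-\rho^t)^L\le1/e$.

For each erasure pattern, the map $\theta\mapsto\theta'$ is a bijection of $C_L$ that preserves $T$. Hence $(\theta',T)$ and $(\theta,T)$ have the same law. Each of the following four events therefore fails with probability at most $1/8$:

- $\tilde d$ is accurate on $G$ for $D_\theta$;
- $\tilde d$ is accurate on $G$ for $D_{\theta'}$;
- $h_\theta\in G$;
- $\mathbf 0\in G$.

Since $\frac12+\frac1e<1$, with positive probability all four hold and $\theta'\ne\theta$. Then $\tilde d(h_\theta,\mathbf 0)$ is within $1/4$ of both $D_\theta(h_\theta)=1$ and $D_{\theta'}(h_\theta)\le\rho<1/2$, a contradiction. ∎

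### 5.2 Decoding Prefixes from Pairs

We associate a prefix $w(z,z')$ to each pair of labeled examples. Suppose $z=(x,1)$ and $z'=(x',0)$ with $x,x'\in X_L$. Let $\ell$ be the first coordinate at which $x$ and $x'$ are both unerased and differ. If some codewords $\phi,\phi'$ first differ at $\ell$ and satisfy $(\phi_\ell,\phi'_\ell)=(x_\ell,x'_\ell)$, put $w(z,z')=\phi_{\le\ell}$. This is well defined by Lemma 12(b). In all other cases, $w(z,z')$ is the empty prefix.

For use in Theorem 11, we allow the marginal to put some mass outside $X_L$, where every function in $H_L$ is defined to be zero.

**Lemma 20.** *Let $0<\gamma<1$ and $\rho\le\gamma^2/32$. Let $P$ be a mixture of the $D_\theta$, $\theta\in C_L$, and a distribution supported outside $X_L$. Suppose $P(h_u)>\gamma/2$, and let $z,z'$ be independent examples from $P$ labeled by $h_u$. There is $\ell_0\le|u|$ such that:*

1. *$w(z,z')$ is a prefix of $u$ with probability at least $1-2\rho$;*
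2. *$|w(z,z')|\ge\ell_0$ with probability at least $\gamma^2/16$;*
3. *every prefix $y$ of $u$ with $|y|\ge\ell_0$ satisfies $d_P(h_y,h_u)\le\gamma$.*

*Proof.* Call an example *aligned* if it comes from a component $D_\theta$ with $\theta$ extending $u$. By (1), these components have total weight $\pi\ge P(h_u)-\rho\ge\gamma/4$.

For a prefix $y$ of $u$, let $q(y)$ be the total weight of the codewords that extend $y$ but not $u$. This is nonincreasing in $|y|$, and $q(u)=0$. Let $\ell_0$ be the least length at which $q\le\gamma/2$. Since $h_u\subseteq h_y$, (1) gives $d_P(h_y,h_u)\le q(y)+\rho$. This proves item 3.

Define an ideal prefix $w^*$ as follows. If $z$ is aligned and $z'$ comes from $D_{\theta'}$ with $\theta'\in C_L$ not extending $u$, let $w^*$ be the shortest prefix of $u$ that is not a prefix of $\theta'$. Otherwise let $w^*$ be empty.

In the first case, the two source codewords first differ at coordinate $|w^*|$. If this coordinate is unerased in both examples, then their labels are $(1,0)$ and $w=w^*$. In the second case, $w$ is empty unless $z$ is unaligned and labeled $1$, which has probability at most $\rho$. Hence $\Pr[w\ne w^*]\le2\rho$, proving item 1.

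Item 2 is trivial if $\ell_0=0$. Otherwise, let $y$ be the prefix of $u$ of length $\ell_0-1$. Then
$$\Pr[|w^*|\ge\ell_0]=\pi\,q(y)\ge\gamma^2/8.$$
Subtracting $2\rho\le\gamma^2/16$ proves item 2. ∎

### 5.3 The Learners

*Proof of Theorem 10.* Take $(\mathscr P_L,X_L,H_L)$ with $L=\mathrm{tow}(t)$. The lower bound follows from Lemma 19, since $\log L/\log\log L\ge\mathrm{tow}(t-2)$ for large $t$.

For the upper bound, put $\beta=(\gamma/t)^3$. Choose $s\ge10$ large enough for (F2) and (F3), with $s\le t\cdot\mathrm{polylog}(t/\gamma)$. Put $r=\lceil64s/\gamma^2\rceil$. The learner works as follows.

1. From $O(\gamma^{-2})$ examples, estimate the probability of label $1$ by a count with Laplace noise. This is $(1,0)$-private and accurate to $\gamma/4$ with probability at least $0.99$. If the estimate is at most $3\gamma/4$, output $\mathbf 0$.
2. Decode prefixes $w_1,\dots,w_r$ from $r$ fresh disjoint pairs of examples.
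3. Sort their lengths in decreasing order. Apply (F3) to the lengths of ranks $s+1,\dots,2s$, obtaining $\ell^*$.
4. Truncate each $w_i$ of length at least $\ell^*$ to length $\ell^*$, and replace the others by blanks. Apply (F2). Output $h_y$ if it returns a prefix $y$, and $\mathbf 0$ otherwise.

The learner uses $n=O(s/\gamma^2)=\tilde O(t/\gamma^2)$ examples. Uniformly over $(\log L)^{-1/3}\le\gamma<1$, the quantities $\beta n$, $\rho/\gamma^2$ and $\rho r$ tend to zero as $t\to\infty$. For large $t$ we therefore have
$$\beta\le\frac1{100n},\qquad\rho\le\frac{\gamma^2}{32},\qquad2\rho r\le0.01.$$

*Privacy.* Step 1 uses its own examples. Changing any other example changes at most one $w_i$. Replacing one entry of a sorted list shifts the entries between its old and new positions by one place. So the multiset in a fixed window of ranks changes by at most one replacement, and Step 3 is $(\frac12,\frac\beta2)$-private. For each fixed $\ell^*$, so is Step 4. By composition the learner is $(1,\beta)$-private.

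*Accuracy.* Assume that the estimate in Step 1 is accurate. If the learner stops there, its error is at most $\gamma$. Otherwise the target is some $h_u$ with $P(h_u)>\gamma/2$, and Lemma 20 applies.

With probability at least $0.99$, all the $w_i$ are prefixes of $u$. The expected number of them with length at least $\ell_0$ is at least $4s$. By a Chernoff bound, there are at least $2s$ such prefixes with probability at least $1-e^{-s/2}\ge0.99$.

If these events hold and (F3) succeeds, then $\ell^*\ge\ell_0$ and at least $s$ prefixes have length at least $\ell^*$. Their truncations all equal $u_{\le\ell^*}$. If (F2) also succeeds, the output has error at most $\gamma$ by item 3 of Lemma 20. The total failure probability is at most $0.05<1/8$. ∎

*Proof of Theorem 11.* Let $X$ be the disjoint union of the $X_L$ for $L\ge32$. Let $H=\bigcup_LH_L$, with each function extended by zero, and let $\mathscr P_0$ consist of all the $D_\theta$. By Lemma 19, there is no IDE over $\mathscr P_0$, and hence none over its convex hull.

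*Private learning over $\mathscr P_0$.* Under $D_\theta$ with $\theta\in C_L$, every member of $H_L$ is within $\rho_L$ of a constant by (1), and every other hypothesis vanishes. Thus the finite set
$$\{\mathbf 0,\mathbf 1\}\cup\bigcup_{L:\ \rho_L>\gamma/2}H_L$$
contains a $\gamma/2$-approximation to every target under every marginal. Apply (F1).

*Proper learning over the convex hull.* Fix $\gamma,\delta\in(0,1)$. Use the empirical frequency to estimate the probability of label $1$ within $\gamma/4$, with failure probability at most $\delta/3$. Output $\mathbf 0$ if the estimate is at most $3\gamma/4$. Otherwise the sample contains a positive example, which identifies the block $L$ of the target.

Put $r=\lceil16\gamma^{-2}\ln(3/\delta)\rceil$. If $\rho_L\le\min\{\gamma^2/32,\ \delta/(6r)\}$, decode $r$ fresh pairs and output $h_w$ for the longest prefix $w$. By Lemma 20, this step fails with probability at most $2\rho_Lr+e^{-r\gamma^2/16}\le2\delta/3$.

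In the remaining case, $L$ is bounded in terms of $\gamma$ and $\delta$. Empirical risk minimization over the finite class $H_L$ then succeeds with a bounded number of samples. ∎

## 6 Detailed Proofs of Section 3.3

*Proof of Proposition 13.* Let $X$ be the disjoint union of the blocks $\{0,1\}^d\times[d]$ for $d\ge1$. Let $\mathscr P$ consist of all finite mixtures of distributions $\mu\times\mathrm{Unif}[d]$, where $d\ge1$ and $\mu$ is any distribution on $\{0,1\}^d$. For $w\in\{0,1\}^d$, put
$$g_w(x,i)=\mathbf 1[\,i\le\|x-w\|_1\,]$$
on block $d$, and $g_w=0$ elsewhere. Let $H$ consist of these functions and $\mathbf 0$.

*The class is learnable with pure privacy.* Fix $\gamma,\delta$ and an integer $r\ge(8/(\gamma\delta))^2$. Independently of the data, choose for every $d$ a color $\chi(d)\in[r]$ and coordinates $c_{d,1},\dots,c_{d,r}\in[d]$, all uniformly and independently. For $y\in\{0,1\}^r$ and $x\in\{0,1\}^d$, put
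$$M_y(x)=\frac dr\,\big|\{a\in[r]:\ x_{c_{d,a}}\ne y_a\}\big|.$$
For $b\in[r]$, let $f_{y,b}(x,i)=1$ exactly when $\chi(d)=b$ and $i$ is at most the integer nearest to $M_y(x)$.

For a target $g_w$ in block $d$, take $b=\chi(d)$ and $y_a=w_{c_{d,a}}$. For every $x\in\{0,1\}^d$,
$$\mathbb E\big|M_y(x)-\|x-w\|_1\big|\le\frac d{2\sqrt r}.$$
Rounding at most doubles the distance to the integer $\|x-w\|_1$. Since $i$ is uniform, the expected error within block $d$ is at most $1/\sqrt r$. Every other block has color $b$ with probability $1/r$. The total expected error is therefore at most $2/\sqrt r$.

By Markov's inequality, some $f_{y,b}$ has error at most $\gamma/2$ with probability at least $1-\delta/2$. Apply (F1), with parameters $\gamma/2$ and $\delta/2$, to these $r2^r$ functions together with $\mathbf 0$.

*The class has no private density estimator.* Let $D=\mu\times\mathrm{Unif}[d]$, where $\mu$ is a product distribution with mean $p\in[\frac13,\frac23]^d$. Then $D(g_w)=\|p-w\|_1/d$. Each sample from $\mu$ gives one sample from $D$ by appending a uniform index.

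Run a private $(\varepsilon,\delta)$-density estimator to obtain $Q$. Choose $\hat p\in[\frac13,\frac23]^d$ such that
$$\big|\,\|\hat p-w\|_1/d-Q(g_w)\,\big|\le\varepsilon\quad\text{for all }w\in\{0,1\}^d,$$
or choose $\hat p$ arbitrarily in this cube if there is no such vector. Since $g_w\in H\Delta H$, the vector $p$ qualifies whenever the estimator succeeds. In that case, taking $w_j=\mathbf 1[\hat p_j>p_j]$ gives
$$\|\hat p-p\|_1=\|p-w\|_1-\|\hat p-w\|_1\le2\varepsilon d.$$

Hence $\mathbb E\|\hat p-p\|_2^2\le(2\varepsilon+\delta)d$, and $\hat p$ is private by post-processing. Choose $2\varepsilon+\delta\le c$, with $c$ as in (F4), and a sample size $n$ at which the estimator works and $\beta(n)\le c/n$. Then $n\ge c\sqrt d$ for every $d$, which is impossible. ∎

*Proof of Theorem 4.* Suppose first that there is a private density estimator. Run it to obtain $Q\in\mathscr P$ with $TV_{H\Delta H}(D,Q)\le\gamma/4$. By UBME, $H$ has a $\gamma/4$-cover under $Q$ of bounded size, and this is a $\gamma/2$-cover under $D$. Applying (F1) to this cover, on a fixed number of fresh examples, gives a private learner. The second implication is Theorem 9, and the third is proved in [HKLM25].

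The first implication does not reverse, by Proposition 13. For the second, take thresholds on $\mathbb N$ under the family of all distributions. This class has finite VC dimension and hence a density estimator, but it is not privately learnable [ALMM19]. The third does not reverse, by Theorem 11. All three examples are convex and learnable, so they have UBME. ∎
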